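# THE CRITICAL NUMBER OF NEURONS FOR ZONAL FUNCTION NETWORKS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, with the sharp constant, how many neurons a zonal function network needs in order to approximate the spherical polynomials of degree $N$ bounded by one. On $\mathbb S^2$ the critical number is $N^2/3$. With $(1/3-\varepsilon)N^2$ neurons the error stays above a positive constant, whatever the activation function, centres and weights. With $(1/3+\varepsilon)N^2$ neurons a suitable activation function makes the error arbitrarily small. We deduce the exact exponential rate of approximation for classes of analytic functions, and we prove versions of these results on every sphere $\mathbb S^d$, $d\ge2$.

2020 *Mathematics subject classification*: 41A25, 41A30, 41A46.

*Keywords and phrases*: zonal function network, lower bound, sharp constant, nonlinear approximation.

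## 1. Introduction

A zonal function network with $n$ neurons on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ has the form

$$\mathcal N(x)=\sum_{i=1}^n c_i\phi(\omega_i\cdot x),\tag{1.1}$$

with activation function $\phi\in C[-1,1]$, centres $\omega_i\in\mathbb S^d$ and weights $c_i\in\mathbb R$. We write $\Phi_{\phi,n}$ for the set of these networks and $\mathbb M$ for the unit ball of $C(\mathbb S^d)$.

Upper estimates for such networks go back to Mhaskar, Narcowich and Ward [14]. For suitable analytic activations, Li, Mao and Xu [9] obtain the rate $n^{-r/d}$ for smoothness $r$, and the rate $\exp(-Cn^{1/d})$, with an unspecified $C$, for analytic targets. In the other direction, the main theorem of Chen and Cao [4] states that $\operatorname{dist}(\mathbb M,\Phi_{\phi,n})\ge Cn^{-1/4}$ on $\mathbb S^2$. Lower bounds of order $n^{-r/(d-1)}$ hold for the larger class of networks with biases [10]. Further lower bounds are known for ReLU$^k$ networks with separated centres [12] and for translates of one function on the torus [7]. These are all estimates of order. They leave a constant factor in $n$ undetermined, and for analytic targets this factor appears in the exponent.

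Here we find the factor. Let $\mathbb M_N$ consist of the spherical polynomials of degree at most $N$ in $\mathbb M$. We prove that on $\mathbb S^2$, for every $\varepsilon>0$ and all large $N$,

$$\inf_\phi\operatorname{dist}(\mathbb M_N,\Phi_{\phi,n})\ \begin{cases}\ \ge c(\varepsilon)>0,& n\le(1/3-\varepsilon)N^2,\\ \ =0,& n\ge(1/3+\varepsilon)N^2.\end{cases}\tag{1.2}$$

The lower bound assumes neither bounded weights, nor separated centres, nor continuous dependence of the parameters on the target. One simple consequence of its proof is that the distance estimated in [4] equals $1$. Another is that the functions whose errors of best polynomial approximation are at most $e^{-\tau l}$ have optimal network error $\exp(-(\tau+o(1))\sqrt{3n})$, and that Gaussian networks with a constant term attain this rate.

On $\mathbb S^d$ the lower bound holds up to the dimension of the polynomial space divided by $d+1$. This is sharp for every $d\ge2$ if the activation is adapted to the target, if the target is random, or if two fixed activations are allowed.

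The count $N^2/3$ is the one McLaren [13] proposed for cubature, and its algebraic counterpart is the Alexander–Hirschowitz theorem [1]. For comparison, the positive cubature formulas of [5] have about $13N^2/32$ nodes. In our problem the weights may have either sign, but a whole neighbourhood of functionals must be represented. We achieve this by transplanting a periodic configuration to the sphere and removing the remaining error with Brouwer's theorem. That use of Brouwer's theorem is familiar from spherical designs [3], where planar lattices have also served as local models [16].

For the lower bound we project the networks onto a polynomially parametrised set, as in [4, 11]. In place of counting sign patterns, we combine the symmetry between neurons, a rank argument of the kind surveyed by Alon [2], and a volume estimate of Kashin's type.

## 2. Preliminaries

Let $d\ge2$, let $\sigma$ be the surface measure on $\mathbb S^d$ normalised to have mass one, and let $\|\cdot\|_q$ be the norm of $L^q(\sigma)$. Denote by $H_l$ the spherical harmonics of degree $l$, by $P_l$ the orthogonal projection onto $H_l$, and by $Z_l(x\cdot y)$ its kernel. For a finite set $\Lambda$ of degrees, put $H_\Lambda=\bigoplus_{l\in\Lambda}H_l$ and $P_\Lambda=\sum_{l\in\Lambda}P_l$.

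The space $\Pi_N=\bigoplus_{l\le N}H_l$ has dimension $m_N=(2/d!+o(1))N^d$, and $m_N=(N+1)^2$ when $d=2$. Point evaluations on $(\Pi_N,\|\cdot\|_2)$ have norm $\sqrt{m_N}$, so

$$\|p\|_\infty\le\sqrt{m_N}\,\|p\|_2\le m_N\|p\|_1,\qquad p\in\Pi_N.\tag{2.1}$$

The errors of best uniform approximation by polynomials of degree at most $N$, on $\mathbb S^d$ and on $[-1,1]$, are written $E_N(f)$ and $E_N(\phi)$. We put $\operatorname{dist}(f,G)=\inf_{g\in G}\|f-g\|_\infty$ and $\operatorname{dist}(W,G)=\sup_{f\in W}\operatorname{dist}(f,G)$.

Let $\Phi_n^k$ be the set of all sums $\sum_{i=1}^nc_i\phi_i(\omega_i\cdot x)$ in which at most $k$ different functions $\phi_i\in C[-1,1]$ occur. Thus $\Phi_n^1=\bigcup_\phi\Phi_{\phi,n}$.

For $\mu=\sum c_i\delta_{\omega_i}$ we denote the network (1.1) by $\phi*\mu$. The Funk–Hecke formula gives numbers $\hat\phi(l)$ such that

$$P_l(\phi*\mu)(x)=\hat\phi(l)\sum_ic_iZ_l(\omega_i\cdot x).\tag{2.2}$$

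Any finite real sequence $\hat\phi(l)$ is realised by the polynomial $\phi=\sum\hat\phi(l)Z_l$. If $\phi$ has degree at most $N$ and $\mu$ agrees with $g\,d\sigma$ on $\Pi_N$, then

$$\phi*\mu=\sum_{l\le N}\hat\phi(l)P_lg.\tag{2.3}$$

We use four known facts.

**(A)** If $\chi$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$, then the operators $\sum_l\chi(l/N)P_l$ are uniformly bounded on $L^1$ [6, Chapter 2].

**(B)** For every $N\ge1$ there is a cubature formula $\sum_x\lambda_x\delta_x$, exact on $\Pi_{2N}$, with $\lambda_x\ge cN^{-d}$ and $\sum_x\lambda_x|p(x)|\le C\|p\|_1$ for $p\in\Pi_N$. The constants depend only on $d$ [6, Chapters 5 and 6].

**(C)** The standard Gaussian measure of an intersection of slabs $\{|x\cdot u_i|\le1\}$ is at least the product of their measures [15].

**(D)** Suppose that a linear functional on the real trigonometric polynomials of order at most $\alpha$ is positive on the nonzero nonnegative ones. Then it has infinitely many quadrature formulas with $\alpha+1$ distinct nodes and positive weights, whose node sets are pairwise disjoint. These are the Szegő formulas [8].

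## 3. Upper and lower estimates of the error

We begin in $\mathbb R^d$. Let $B$ be the closed unit ball and $\mathcal FF(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. For a lattice $\Gamma$, let $\Gamma^*=\{\gamma:\gamma\cdot\Gamma\subset2\pi\mathbb Z\}$.

A *pattern* consists of a lattice $\Gamma$, points $z_1,\dots,z_K$, and nonzero real weights $w_1,\dots,w_K$ of mean $1$, subject to one condition. For no $\xi\in\mathbb R^d$ may a nonzero exponential sum with frequencies in $(\xi+\Gamma^*)\cap B$ vanish, together with its gradient, at all the $z_j$.

Sums over $z$ run over the family $z_j+v$, $v\in\Gamma$, with $w_z=w_j$. The *density* of the pattern is $D=K/|\mathbb R^d/\Gamma|$. Its *peaks* are the nonzero $\gamma\in\Gamma^*\cap B$ for which
$$\hat w(\gamma)=K^{-1}\sum_jw_je^{i\gamma\cdot z_j}\ne0.$$
The following lemma is proved in the Appendix.

**Lemma 3.1.** *For every $\varepsilon>0$ there is a pattern with*
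$$D\le\frac{(1+\varepsilon)|B|}{(d+1)(2\pi)^d}.$$
*For $d=2$ it can be chosen without peaks.*

**Lemma 3.2.** *For each pattern there are $\rho_0>0$ and a continuous map $g\mapsto(c_z,u_z)_z$, from the ball of radius $\rho_0$ in $L^\infty(\mathbb R^d)$ to the unit ball of $\ell^\infty(\mathbb R\times\mathbb R^d)$, which sends $0$ to $0$ and satisfies*

$$\sum_zw_z(1+c_z)F(z+u_z)=\sum_zw_zF(z)+\int Fg\,dx\tag{3.1}$$

*for all real Schwartz functions $F$ with $\operatorname{supp}\mathcal FF\subset B$.*

*Proof.* We first derive a sampling formula of Papoulis's type. Let $\partial_0$ be the identity and $\partial_1,\dots,\partial_d$ the partial derivatives.

Fix $\xi_0\in B$. For $\xi$ near $\xi_0$ and $\gamma\in\Gamma^*$, the relation $\xi+\gamma\in B$ implies $\xi_0+\gamma\in B$. The vectors $(\partial_\nu e^{i(\xi+\gamma)\cdot x}|_{x=z_j})_{j,\nu}$, indexed by the $\gamma$ with $\xi_0+\gamma\in B$, remain independent for such $\xi$. Local left inverses and a partition of unity therefore give $\beta_{j\nu}\in C_c^\infty(\mathbb R^d)$ with

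$$\sum_{j,\nu}\beta_{j\nu}(\xi)\,\partial_\nu e^{i(\xi+\gamma)\cdot x}\big|_{x=z_j}=\delta_{\gamma,0}\qquad\text{whenever }\xi+\gamma\in B.$$

By Poisson summation,
$$F(x)=\sum_{j,\nu}\sum_{v\in\Gamma}\partial_\nu F(z_j+v)A_{j\nu}(x-v),$$
where the functions $A_{j\nu}=|\mathbb R^d/\Gamma|\operatorname{Re}\mathcal F^{-1}\beta_{j\nu}$ are Schwartz. Integrating against $g$, we obtain a bounded linear map $T:L^\infty\to\ell^\infty$ such that $(c,u)=Tg$ satisfies
$$\sum_zw_z\big(c_zF(z)+u_z\cdot\nabla F(z)\big)=\int Fg\,dx.$$

Choose a real Schwartz function $\Psi$ with $\mathcal F\Psi=1$ on $B$, so that $F=F*\Psi$. Put

$$r(c,u)(x)=\sum_zw_z\Big[(1+c_z)\big(\Psi(z+u_z-x)-\Psi(z-x)\big)-u_z\cdot\nabla\Psi(z-x)\Big].$$

Every solution of $(c,u)=T(g-r(c,u))$ satisfies (3.1). We have $r(0)=0$, and on the ball of radius $t\le1$ the map $r:\ell^\infty\to L^\infty$ has Lipschitz constant $O(t)$. For small $t$, and then small $\rho_0$, the contraction principle gives a solution depending continuously on $g$. □

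We now pass to the sphere. The peaks of the pattern will affect only a few narrow bands of degrees.

**Lemma 3.3.** *Fix $0<\varepsilon\le1$ and a pattern as in Lemma 3.1. There are $\rho\in(0,1]$ and $C_0\ge1$ such that the following holds for $0<\eta\le\varepsilon/6$, $N\ge N_0(\eta)$ and $(1+\varepsilon)N\le L\le(1+2\varepsilon)N$. Let*

$$\Lambda=\{l\le N:\ |l-L|\gamma||<2\eta L|\gamma|\text{ for some peak }\gamma\}.$$

*There is $b\in H_\Lambda$, with $|\int bp\,d\sigma|\le C_0\|p\|_1$ on $\Pi_N$, such that for every $g$ with $\|g\|_\infty\le\rho$ some finitely supported measure $\mu$ satisfies*

$$\int p\,d\mu=\int(1+b+g)p\,d\sigma,\qquad p\in\Pi_N.\tag{3.2}$$

*This measure has total variation at most $C_0$ and at most $(1+2\varepsilon)^{d+2}m_N/(d+1)$ atoms. The constants $\rho$ and $C_0$ do not depend on $\eta$.*

*Proof.* Cut the sphere into finitely many small cells with boundaries of measure zero, and take normal coordinates $\kappa_j$ around each cell. Take a smooth partition of unity supported in thin neighbourhoods of the cells, and multiply it by the density of $\sigma$ in these coordinates. This gives nonnegative $a_j\in C_c^\infty(\mathbb R^d)$ such that, with $p_j=a_j\,(p\circ\kappa_j)$,

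$$\int p\,d\sigma=\sum_j\int p_j\,dx,\qquad\sum_j|\operatorname{supp}a_j|\le(1+\varepsilon)|\mathbb S^d|,\qquad\big||\xi|_x-|\xi|\big|\le\eta|\xi|.$$

Here $|\mathbb S^d|$ is the area of the sphere, and $|\xi|_x$ is the Riemannian length of the covector $\xi$ at $x\in\operatorname{supp}a_j$. Below, $O(N^{-\infty})$ means $O(N^{-\nu})$ for every $\nu$, uniformly in $L$ and $g$.

Let $a$ be smooth and supported in $\operatorname{supp}a_j$. For $Y\in H_l$ and every $\nu$ we have the nonstationary phase estimate

$$|\mathcal F(a\,(Y\circ\kappa_j))(\xi)|\le C(1+l+|\xi|)^{-\nu}\|Y\|_2\qquad\text{if }\ |l-|\xi||\ge2\eta|\xi|.\tag{3.3}$$

To see this, we may assume that $l+|\xi|$ is large. Then $q(x)=|\xi|_x^2-l(l+d-1)$ satisfies $|q|\ge c_\eta(l+|\xi|)^2$. The operator $-\Delta-l(l+d-1)$ annihilates $Y$. Its transpose in the chart sends $he^{-i\xi\cdot x}$ to $(qh+Qh)e^{-i\xi\cdot x}$, where $Q$ is a differential operator whose coefficients and their derivatives are $O(1+|\xi|)$. Taking $h=a/q$ shows that $a$ may be replaced by $-Q(a/q)$, which gains a factor $(l+|\xi|)^{-1}$. Iteration proves (3.3).

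Since $\eta\le\varepsilon/6$, it follows that for every multi-index $\alpha$ and every $\nu$,

$$|\partial^\alpha\mathcal Fp_j(\xi)|\le C|\xi|^{-\nu}\|p\|_2\qquad\text{if }p\in\Pi_N,\ |\xi|\ge(1+\varepsilon/2)N.\tag{3.4}$$

Put $\rho=\min(1,\rho_0/(2D))$. For $\|g\|_\infty\le2\rho$, apply Lemma 3.2 to the function $Dg(\kappa_j(x/L))$, extended by zero, and call the result $(c^j,u^j)$. Define $\mu_g$ by

$$\int p\,d\mu_g=\frac1{DL^d}\sum_j\sum_zw_z(1+c_z^j)\,p_j\Big(\frac{z+u_z^j}L\Big).$$

This measure has at most $(1+o(1))DL^d\sum_j|\operatorname{supp}a_j|$ atoms. Because $|B||\mathbb S^d|=2(2\pi)^d/d!$, this is within the stated bound for large $N$. By Riemann sums, its total variation is at most $2\max|w_j|+o(1)$.

Let $F(x)=p_j(x/L)$ with $p\in\Pi_N$. Split $F=F_1+F_2$ by a smooth even frequency cutoff, supported in $B$ and equal to $1$ for $|\xi|\le(1+\varepsilon/2)/(1+\varepsilon)$. Then (3.1) holds for $F_1$, while (3.4) gives
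$$\sup_x(1+|x|)^{d+1}|F_2(x)|=O(N^{-\infty})\|p\|_2.$$
Hence

$$\int p\,d\mu_g=\int p\,d\mu_0+\int(g+e(g))p\,d\sigma,\qquad p\in\Pi_N,\tag{3.5}$$

where $e(g)\in\Pi_N$ depends continuously on $g$. By (2.1), $\|e(g)\|_\infty=O(N^{-\infty})$.

Poisson summation and (3.4) give

$$\int p\,d\mu_0=\sum_j\sum_{\gamma\in\Gamma^*}\hat w(\gamma)\mathcal Fp_j(L\gamma)=\int p\,d\sigma+\sum_j\sum_{\text{peaks }\gamma}\hat w(\gamma)\mathcal Fp_j(L\gamma)+O(N^{-\infty})\|p\|_2.$$

Write this functional as $\int(1+b_0)p\,d\sigma$ with $b_0\in\Pi_N$. Since $\sum_j|\mathcal Fp_j|\le\|p\|_1$,
$$\Big|\int b_0p\,d\sigma\Big|\le\Big(\sum_{\text{peaks }\gamma}|\hat w(\gamma)|+o(1)\Big)\|p\|_1.$$
By (3.3), $\|P_lb_0\|_2=O(N^{-\infty})$ uniformly for $l\notin\Lambda$. Thus $b=P_\Lambda b_0$ satisfies $\|b-b_0\|_\infty=o(1)$, and it has the required bound.

Finally, let $\|g\|_\infty\le\rho$. For large $N$, the continuous map $h\mapsto b-b_0-e(g+h)$ sends $\{h\in\Pi_N:\|h\|_\infty\le\rho\}$ into itself. Brouwer's theorem gives a fixed point $h$, and by (3.5) the measure $\mu=\mu_{g+h}$ satisfies (3.2). □

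On $\mathbb S^2$ we can take $b=0$, which leads to the following upper estimates.

**Theorem 3.4.** *Let $d=2$ and $\varepsilon>0$. There are $C$ and $N_0$, depending only on $\varepsilon$, such that the following hold for $N\ge N_0$ and $n\ge(1/3+\varepsilon)N^2$.*

(i) *If $\phi\in C[-1,1]$, $\hat\phi(l)\ne0$ for $1\le l\le N$, and $p\in\Pi_N$, then*
$$\operatorname{dist}(p,\Phi_{\phi,n}+\mathbb R)\le CE_N(\phi)\Big\|\sum_{l=1}^N\frac{P_lp}{\hat\phi(l)}\Big\|_\infty.$$

(ii) *For every $\delta>0$ there is a polynomial $\phi$ such that*
$$\operatorname{dist}(f,\Phi_{\phi,n})\le E_N(f)+\delta\|f\|_\infty\qquad\text{for all }f\in C(\mathbb S^2).$$

*Proof.* Use Lemma 3.3 with a smaller $\varepsilon$ and a pattern without peaks. Let $h=\sum_{l=1}^NP_lp/\hat\phi(l)$. For any real $t\ne0$ with $|t|\ge\|h\|_\infty/\rho$, we obtain a measure $\mu$ with at most $n$ atoms such that $\mu-(t+h)\sigma$ annihilates $\Pi_N$ and has total variation at most $(C_0+2)|t|$. Subtracting from $\phi$ its best polynomial approximation gives

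$$\|\phi*\mu-t\hat\phi(0)-(p-P_0p)\|_\infty\le(C_0+2)|t|E_N(\phi).\tag{3.6}$$

Part (i) is trivial if $h=0$. Otherwise it follows with $t=\|h\|_\infty/\rho$.

For (ii), let $\phi$ have degree $N$, with $\hat\phi(0)=\rho\delta/4$ and $\hat\phi(l)=1$ for $1\le l\le N$. Suppose that $\|f\|_\infty=1$, and let $p$ be its best approximation from $\Pi_N$. Then $\|h\|_\infty\le4$. Choose $t$ with $|t\hat\phi(0)|\ge\delta$ and $|t\hat\phi(0)-P_0p|\le\delta$. Then $|t|\ge4/\rho$, and (3.6) gives $\|\phi*\mu-p\|_\infty\le\delta$. □

Applied to the best approximation of $f$, part (i) gives the error bound
$$E_N(f)+C(N+1)E_N(\phi)\max_{1\le l\le N}|\hat\phi(l)|^{-1}\|f\|_\infty.$$
This has the form of [4, Theorem 3.1], with $E_N(f)$ in place of $E_{[N/2]}(f)$, and it needs only $(1/3+\varepsilon)N^2$ neurons and a constant.

In general dimension we let the activation function suppress $b$.

**Theorem 3.5.** *Let $d\ge2$ and $\varepsilon,\delta\in(0,1)$. The following hold for all large $N$ and $(d+1)n\ge(1+\varepsilon)m_N$.*

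(i) *We have $\Pi_N\subset\Phi_n^2$, and the same two polynomial activations serve for all of $\Pi_N$.*

(ii) *For every Borel probability measure on $\mathbb M_N$ there is a polynomial $\phi$ such that $\operatorname{dist}(f,\Phi_{\phi,n})\le2\delta$ with probability at least $1-\delta$. In particular, $\operatorname{dist}(\mathbb M_N,\Phi_n^1)\le2\delta$.*

*Proof.* Fix $\varepsilon'>0$ small in terms of $\varepsilon$ and $d$. We use Lemma 3.3 with $\varepsilon'$, for a pattern with $J$ peaks.

(i) Let $\hat\phi_2$ be the indicator of $\Lambda\cup\{0\}$, and $\hat\phi_1$ that of the other degrees up to $N$. Given $f\in\Pi_N$, take $g=f/t$ in (3.2) with $t$ large. By (2.3),
$$\phi_1*(t\mu)=f-P_{\Lambda\cup\{0\}}f.$$
The functions $\phi_2(\omega\cdot x)$ span $H_{\Lambda\cup\{0\}}$, so the remainder needs at most $\dim H_{\Lambda\cup\{0\}}\le(CJ\eta+o(1))m_N$ further neurons. It remains to take $\eta$ small.

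(ii) Apply Lemma 3.3 in degree $S=\lceil(1+\varepsilon')N\rceil$. Take $\chi$ as in (A), vanishing on $[1+\varepsilon',\infty)$, and put $V=\sum_l\chi(l/N)P_l$. By duality, $\|Vb\|_\infty\le C_1$, where $C_1\ge1$ does not depend on $\eta$ or $N$. Let $C_2$ be the constant $C$ in (B), and set
$$A=\frac{2+C_2}{\rho\delta},\qquad\theta=\frac{\delta}{AC_1}.$$
Define $\hat\phi(0)=1/A$, $\hat\phi(l)=\theta\chi(l/N)$ for $l\in\Lambda$, and $\hat\phi(l)=\chi(l/N)$ otherwise.

For $f\in\mathbb M_N$, let $h=(\theta^{-1}-1)P_\Lambda f$. By (B), the measure $h\,d\sigma$ agrees on $\Pi_S$ with $\sum\lambda_xh(x)\delta_x$. The terms with $|h(x)|>1$ form a measure $\mu'$ with at most
$$CS^d\|h\|_2^2\le CS^d\theta^{-2}\|P_\Lambda f\|_2^2\tag{3.7}$$
atoms. By (B) and the Hahn–Banach theorem, the sum of the other terms agrees on $\Pi_S$ with $g_1\,d\sigma$ for some $\|g_1\|_\infty\le C_2$.

Choose $t$ with $\delta\le|t|\le1$ and $|t-P_0f|\le\delta$. Then $g=(f-P_0f+g_1)/(At)$ has norm at most $\rho$. Let $\mu$ be the corresponding measure in (3.2). By (2.3),
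$$\phi*(At\mu+\mu')=t+At\theta\,Vb+f-P_0f,$$
which is within $2\delta$ of $f$.

It remains to make (3.7) small. The parameter $L$ ranges over an interval of length $\varepsilon'S$, and a given degree lies in $\Lambda$ for a set of $L$ of length at most $12J\eta S$. So for some $L$ the expectation of $\|P_\Lambda f\|_2^2$ is at most $12J\eta/\varepsilon'$. Since $\theta$ does not depend on $\eta$, Markov's inequality shows that, for small $\eta$, the number (3.7) is at most $\varepsilon'm_N$ with probability at least $1-\delta$. The last assertion is the case of a point mass. □

We turn to the lower bound. Let $N\ge1$ and $m=m_N$, and identify $(\Pi_N,\|\cdot\|_2)$ with $\mathbb R^m$ by means of an orthonormal basis of harmonics. Let $X$ be the orthogonal projection of $\Phi_n^k$ onto $\Pi_N$. Until Theorem 3.7, constants $C$ depend only on $d$.

**Lemma 3.6.** *For every integer $s\ge2$, the restrictions to $X$ of the polynomials of degree at most $sm$ on $\mathbb R^m$ form a space of dimension at most*
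$$(sm+1)^{k(N+1)}e^{Cm}(ks^{d+1})^n.$$

*Proof.* By (2.2), $X$ is the union, over nondecreasing maps $a:\{1,\dots,n\}\to\{1,\dots,k\}$, of the sets parametrised by the coordinates
$$\sum_{i=1}^n\lambda_{a(i),l}\,c_iY(\omega_i).$$
Here $Y\in H_l$ runs through the basis, and the $k(N+1)$ numbers $\lambda_{a,l}$ are arbitrary.

Substitute these expressions into a polynomial of degree at most $sm$, and expand in monomials in $\lambda$. There are at most $(sm+1)^{k(N+1)}$ such monomials. The coefficient of each is a linear combination of products
$$\prod_{i=1}^nc_i^{j_i}Y_i(\omega_i),\qquad\sum_ij_i\le sm,$$
with $Y_i$ in a fixed basis of $\Pi_{j_iN}$. This coefficient is invariant under the permutations of neurons that preserve $a$. It therefore lies in the span of the symmetrised products.

The map $a$ and the symmetrised product are determined by the multiset of triples $(a(i),j_i,Y_i)$. It suffices to bound the number $G$ of such multisets. For each $j\ge0$ there are at most $Ckm(j+1)^d$ triples $(a,j,Y)$. With $y=1/(ks^{d+1})$ and $z=e^{-1/s}$, the generating function for multisets gives

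$$Gy^nz^{sm}\le\prod_{(a,j,Y)}(1-yz^j)^{-1}\le\exp\Big(Cykm\sum_{j\ge0}(j+1)^dz^j\Big)\le e^{Cm}.$$

Since $z^{-sm}=e^m$, the lemma follows. □

Fix $0<\delta\le1$, and let $x_1,\dots,x_H$ be a maximal $\delta$-separated subset of $\{x\in X:|x|\le2\}$. Comparison of volumes gives the crude bound $H\le(5/\delta)^m$. Put
$$s=2\lceil2\delta^{-1}\log(10/\delta)\rceil.$$
Let $q$ be the Chebyshev polynomial of degree $sm/2$ for the interval $[\delta^2,16]$, normalised by $q(0)=1$. On this interval,
$$|q|\le2\Big(\frac{4-\delta}{4+\delta}\Big)^{sm/2}\le2e^{-\delta sm/4}\le(\delta/5)^m\le1/H.$$
The matrix $(q(|x_i-x_j|^2))_{i,j}$ is therefore strictly diagonally dominant. Hence the $H$ polynomials $q(|x-x_j|^2)$, of degree $sm$, are independent on $X$. So $H$ is at most the bound in Lemma 3.6.

Next we estimate the volume of $\mathbb M_N$. By Bernstein's inequality on great circles, a $1/(2N)$-net of at most $Cm$ points $y_i\in\mathbb S^d$ satisfies $\|p\|_\infty\le2\max_i|p(y_i)|$ on $\Pi_N$. Write $p(y_i)=\sqrt m\,p\cdot u_i$ with unit vectors $u_i\in\mathbb R^m$. By (C), the set $\{p:\max_i|p\cdot u_i|\le1\}$ has Gaussian measure, and hence volume, at least $2^{-Cm}$. Therefore
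$$\operatorname{vol}\mathbb M_N\ge2^{-Cm}(2\sqrt m)^{-m}\ge C^{-m}\operatorname{vol}\{|x|\le1\}.$$

Suppose that $f\in\mathbb M_N$ and $\|f-\mathcal N\|_2<\delta$ for some $\mathcal N\in\Phi_n^k$. The projection of $\mathcal N$ lies within $\delta$ of $f$ and has norm at most $2$. Thus $f$ lies within $2\delta$ of some $x_j$. The proportion of the volume of $\mathbb M_N$ occupied by such $f$ is consequently at most

$$(sm+1)^{k(N+1)}(C_*\delta)^m(ks^{d+1})^n,\tag{3.8}$$

where $C_*\ge1$ depends only on $d$.

If $(d+1)n\le(1-\varepsilon)m$, the product of the last two factors is at most $(C_*k\delta s^{1-\varepsilon})^m$. Since $\delta s^{1-\varepsilon}\to0$ as $\delta\to0$, we can fix $\delta=\delta(d,k,\varepsilon)$ so that this is at most $4^{-m}$. The first factor is at most $2^m$ for large $N$, because $m\ge(N+1)^2$.

Alternatively, take $\delta=1/(2C_*)$ in (3.8) and let $N\to\infty$ with $n$ and $k$ fixed. This gives $\operatorname{dist}(\mathbb M,\Phi_n^k)\ge1/(2C_*)$ for all $n$ and $k$. If one of these distances were smaller than some $\theta<1$, repeated approximation of the remainder would give $\operatorname{dist}(\mathbb M,\Phi_{jn}^{jk})\le\theta^j$ for every $j$, which is impossible. We have proved our main theorem.

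**Theorem 3.7.** *Let $d\ge2$, $k\ge1$ and $0<\varepsilon<1$. There are $c>0$ and $N_0$ such that, whenever $N\ge N_0$ and*
$$(d+1)n\le(1-\varepsilon)\dim\Pi_N,$$
*every $f\in\mathbb M_N$ outside a set of relative volume at most $2^{-m_N}$ satisfies*
$$\|f-\mathcal N\|_\infty\ge\|f-\mathcal N\|_2\ge c\qquad\text{for all }\mathcal N\in\Phi_n^k.$$
*Moreover, $\operatorname{dist}(\mathbb M,\Phi_{\phi,n})=\operatorname{dist}(\mathbb M,\Phi_n^k)=1$ for all $\phi$, $n$ and $k$.*

By Theorem 3.5, the factor $d+1$ cannot be lowered for any $d$ or $k$. Theorems 3.4(ii) and 3.7 together give (1.2).

For $\tau>0$, consider the class of analytic functions
$$\mathbb A_\tau=\{f\in\mathbb M:E_l(f)\le e^{-\tau l}\text{ for all }l\ge0\}.$$

**Corollary 3.8.** *On $\mathbb S^2$, both $\inf_\phi\operatorname{dist}(\mathbb A_\tau,\Phi_{\phi,n})$ and $\operatorname{dist}(\mathbb A_\tau,\Phi_{\exp,n}+\mathbb R)$ are of the form*
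$$\exp\big(-(\tau+o(1))\sqrt{3n}\big),\qquad n\to\infty.$$
*On $\mathbb S^d$, for each fixed $k\ge2$,*
$$\operatorname{dist}(\mathbb A_\tau,\Phi_n^k)=\exp\Big(-(\tau+o(1))\big((d+1)!\,n/2\big)^{1/d}\Big).$$

*Proof.* Since $e^{-\tau N}\mathbb M_N\subset\mathbb A_\tau$ and $\Phi_{\exp,n}+\mathbb R\subset\Phi_{n+1}^2$, all the lower bounds follow from Theorem 3.7. Theorems 3.4(ii) and 3.5(i) give the upper bounds, except the one for $\phi=\exp$.

For this activation, Chebyshev interpolation gives $E_N(\phi)\le e/(2^N(N+1)!)$. Rodrigues' formula gives
$$\hat\phi(l)=\frac1{2^{l+1}l!}\int_{-1}^1e^t(1-t^2)^l\,dt\ge\frac1{(2l+1)!!}\ge\frac1{2^l(l+1)!}.$$
Hence $E_N(\phi)/\hat\phi(l)\le e/(N-l)!$ for $l\le N$. For $f\in\mathbb A_\tau$ we also have $\|P_lf\|_\infty\le\sqrt{2l+1}\,e^{-\tau(l-1)}$. Theorem 3.4(i), applied to $p=\sum_{l\le N}P_lf$, now gives an error $O(\sqrt N\,e^{-\tau N})$ whenever $n\ge(1/3+\varepsilon)N^2$. □

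Since $e^{\omega\cdot x}=e\cdot e^{-|x-\omega|^2/2}$ on the sphere, $\Phi_{\exp,n}$ is a class of Gaussian networks.

## 4. Conclusion

A zonal neuron on $\mathbb S^d$ has $d+1$ real parameters, and we have shown that it is asymptotically worth exactly $d+1$ spherical harmonics. On $\mathbb S^2$ this holds in the worst case, with one activation function chosen before the target. For $d\ge3$, our matching upper bounds use two activations, or one activation adapted to the target or to its distribution. We have not determined whether a single activation chosen in advance suffices for the worst case in those dimensions. The dependence of our constants on $\varepsilon$ also remains to be studied.

## Appendix

We prove Lemma 3.1.

**Patterns in every dimension.** Let $R$ be large and $\Gamma=2\pi R\mathbb Z^d$. Let $W$ be the complex span of the functions $e^{i\alpha\cdot x/R}$ with $\alpha\in\mathbb Z^d$ and $|\alpha|\le R+\sqrt d$. An affine hyperplane contains at most $M=(2R+2\sqrt d+1)^{d-1}$ of these $\alpha$.

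A subspace $W'\subset W$ has $\dim W'$ different lexicographically leading exponents. If $\dim W'>M$, it therefore contains $F_0,\dots,F_d$ whose leading exponents are affinely independent. The determinant $\det(\partial_\nu F_j)_{0\le\nu,j\le d}$ then has a nonzero leading coefficient. So at some real point, the value and the gradient impose $d+1$ independent conditions on $W'$.

Starting from $W$, choose such points successively until the remaining subspace has dimension at most $M$. At most $M$ further points reduce it to zero. We obtain
$$K\le\frac{|B|R^d}{d+1}+O(R^{d-1})$$
points at which no nonzero element of $W$ vanishes together with its gradient.

Every coset of $\Gamma^*$ has a representative $\xi$ with $|\xi|\le\sqrt d/R$. A sum with frequencies in $(\xi+\Gamma^*)\cap B$ is then $e^{i\xi\cdot x}$ times an element of $W$. With $w_j=1$ we thus have a pattern, of density $K/(2\pi R)^d$.

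**Regular representations.** The planar construction needs two general observations. Let $E$ be a finite-dimensional real space and $h\mapsto p_h$ a linear map from $E$ to smooth functions. A configuration $\mathbf x=(c_i,x_i)_i$, with all $c_i\ne0$, *represents* the functional $Q_{\mathbf x}(h)=\sum c_ip_h(x_i)$.

The *defect* of $\mathbf x$ is the space of those $h$ for which $p_h$ and its gradient vanish at all the $x_i$. The range of the differential of $\mathbf x\mapsto Q_{\mathbf x}$ is the annihilator of the defect. We call $\mathbf x$ *regular* if its defect is zero.

(a) By the implicit function theorem, a regular representation persists, with slightly changed nodes and weights, under small smooth perturbations of the map $h\mapsto p_h$.

(b) Suppose that $\mathbf x$ represents $\lambda$ with defect $E'$, and that $\mathbf y_0$ is a regular representation of $0$ on $E'$. Then $\lambda$ has a regular representation whose nodes are arbitrarily small displacements of those of $\mathbf x$ and $\mathbf y_0$.

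To prove (b), note that $t^{-1}(Q_{\mathbf x+t\mathbf v}-\lambda)+Q_{\mathbf y}$ extends smoothly to $t=0$, with value $dQ_{\mathbf x}(\mathbf v)+Q_{\mathbf y}$. This limit vanishes at some $(\mathbf v_0,\mathbf y_0)$ and is a submersion there. The zero persists for small $t\ne0$. Join $\mathbf x+t\mathbf v$ to $\mathbf y$, with the weights of $\mathbf y$ multiplied by $t$.

**A construction on the line.** Fix a large integer $R$. Let $\mathcal T_\alpha$ be the space of real trigonometric polynomials of order at most $\alpha$ in the variable $u/R$. Suppose that
$$\alpha<2\beta+2\le2R.\tag{A.1}$$
On $\mathcal T_\alpha\times\mathcal T_\beta\times\mathcal T_\beta$ consider
$$p_h(u)=\sin u\,\sin(u+\theta)\,h_1(u)+\sin(u+\theta)\,h_2(u)+\sin u\,h_3(u).\tag{A.2}$$

*Claim.* For all small $\theta\ne0$ there are two regular representations of $0$, each with $2\beta+\alpha+3$ nodes, such that $p_h$ vanishes at all the nodes of both only if $h=0$.

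The values of $f\in\mathcal T_\beta$ at the points $j\pi$, $1\le j\le2\beta+2$, satisfy exactly one linear relation. Since $\mathcal T_\beta$ is a Chebyshev system, this relation has the form $\sum_j(-1)^j\gamma_jf(j\pi)=0$ with all $\gamma_j>0$. Thus the configuration $(\gamma_j,j\pi)_j$ represents $0$. Its defect is given by
$$h_2=0,\qquad h_3(j\pi)=-(-1)^j\sin\theta\;h_1(j\pi).$$
It is parametrised by $h_1\in E_0=\{f\in\mathcal T_\alpha:\sum_j\gamma_jf(j\pi)=0\}$. On this defect, $p_h$ tends to $\sin^2u\;h_1(u)$ as $\theta\to0$.

A nonzero nonnegative element of $\mathcal T_\alpha$ has at most $\alpha$ distinct zeros in a period. By (A.1), fact (D) therefore applies to the functional $\sum_j\gamma_jf(j\pi)$. Choose two Szegő formulas whose node sets are disjoint and avoid $\pi\mathbb Z$. After its weights are divided by $\sin^2u$, each is a regular representation of $0$ for the limit family $\sin^2u\;E_0$.

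By (a) and (b), the first formula and the points $j\pi$ yield a regular representation of $0$ for (A.2). In the same way, the second formula and the points $j\pi-\theta$ yield another, with the roles of $h_2$ and $h_3$ exchanged.

Consider the nodes before the displacements in (b). Vanishing of $p_h$ at the points $j\pi$ forces $h_2=0$, and vanishing at the points $j\pi-\theta$ forces $h_3=0$. The remaining $2\alpha+2$ nodes then force $h_1=0$. This property survives small displacements, which proves the claim.

**The hexagonal lattice.** Take $e_1,e_2,e_3\in\mathbb R^2$ of length $1/2$ with sum zero, and put $x_i=e_i\cdot x$. Let $\Gamma_0=\{x:x_1,x_2\in\pi\mathbb Z\}$ and $\Gamma=2R\Gamma_0$. Then $\Gamma_0^*$ is generated by the unit vectors $2e_i$, and $\Gamma^*$ by the vectors $e_i/R$.

Let $W$ now be the space of real exponential sums with frequencies $\gamma\in\Gamma^*$, $|\gamma|<1$. The $4R^2$ points of $\Gamma_0/\Gamma$, with equal weights, represent the mean value on $W$. A sum $\sum a_\gamma e^{i\gamma\cdot x}$ lies in the defect exactly when $\sum a_\gamma=0$ and $\sum a_\gamma\gamma=0$ on each coset of $\Gamma_0^*$.

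Such a coset triangulates the plane into unit equilateral triangles. Its points in the open unit disc are among the vertices of a triangle containing $0$ and their reflections in the opposite sides. At most one reflected vertex occurs, since any two of them are at distance $2$. Hence these points are affinely independent unless they form a rhombus $\zeta\pm e_j\pm e_k$. In that case the only relation corresponds to the function $e^{i\zeta\cdot x}\sin x_j\sin x_k$.

Every element of the defect therefore has the form
$$p_h=\sin x_2\sin x_3\,h_1+\sin x_1\sin x_3\,h_2+\sin x_1\sin x_2\,h_3,\tag{A.3}$$
where $h_i$ is real and has frequencies in $\Gamma^*\cap\Omega_i$. Here
$$\Omega_i=\{\zeta:|\zeta+(e_j-e_k)|<1,\ |\zeta-(e_j-e_k)|<1\},\qquad\{i,j,k\}=\{1,2,3\}.$$
Each lens $\Omega_i$ has area $\pi/3-\sqrt3/2$. By (b), it suffices to find an economical regular representation of $0$ for the family (A.3).

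**Shrinking the lenses.** Let $I_j$ be the segment with endpoints $\pm e_j/(2R)$. For convex sets $U_1,U_2,U_3$, symmetric about $0$, let $E(U)$ be the space of real triples $h$ in which $h_i$ has frequencies in $U_i$. All frequencies are taken from one of the two cosets $\Gamma^*$ and $\Gamma^*+e_1/(2R)$. Put $U_i^-=\{\zeta:\zeta+3I_1\subset U_i\}$, and form $E(U^-)$ with the other coset.

Suppose that, on every line $x_1=\text{const}$ and with $u=x_2$, the elements of $E(U)$ restrict to $\mathcal T_\alpha\times\mathcal T_\beta\times\mathcal T_\beta$, where (A.1) holds. We show that a regular representation of $0$ on $E(U^-)$ yields one on $E(U)$ with
$$2(2\beta+\alpha+3)\tag{A.4}$$
additional nodes.

Put $s_\theta=\sin((x_1-\theta)/(2R))$. Choose a small $\theta\ne0$ for which the claim holds and $s_\theta$ does not vanish at the given nodes. Dividing the given weights by $s_\theta^3$, we obtain a regular representation of $0$ on $s_\theta^3E(U^-)$.

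On the line $x_1=\theta$, the function (A.3) becomes (A.2) after the $h_i$ are multiplied by nonzero constants. Place the first configuration of the claim on this line. Place the second, adjusted by (a), on a nearby line $x_1=\theta'$. Together they represent $0$ on $E(U)$.

If $h$ lies in their defect, then $h$ vanishes on both lines, by regularity on each line. Hence $h=s_\theta s_{\theta'}\tilde h$, where $\tilde h$ lies in a fixed finite-dimensional space of exponential sums. The normal derivatives show that $p_{\tilde h}$ vanishes at all the nodes of both configurations.

Let $\theta'\to\theta$ along a sequence for which the defects converge in a Grassmannian. Each element of the limit has the form $s_\theta^2\tilde h$, and by the last part of the claim $\tilde h$ vanishes on $x_1=\theta$. So the limit is a subspace of $s_\theta^3E(U^-)$, on which we already have a regular representation of $0$. By (a), this representation persists on the defect for some $\theta'$ close to $\theta$. Now (b) proves (A.4). The same step is available in the directions $e_2$ and $e_3$.

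**Counting the nodes.** Perform the step twice in each of the three directions. The frequencies return to $\Gamma^*$ after each pair of steps. With $I=6(I_1+I_2+I_3)$, one such cycle passes from
$$\Omega_i(t)=\{\zeta:\zeta+tI\subset\Omega_i\}$$
to $\Omega_i(t+1)$. These open convex sets are empty after $O(R)$ cycles, and then the empty configuration is regular.

Let $\Delta=|\det(e_1,e_2)|=\sqrt3/8$ and $\ell_j(\zeta)=\det(e_j,\zeta)/\Delta$. While $\Omega_i(t)$ is nonempty, put
$$A_t=\sup_{\Omega_i(t)}|\ell_i|,\qquad B_t=\sup_{\Omega_i(t)}|\ell_j|\quad(j\ne i).$$
By symmetry these numbers do not depend on $i$ or $j$. Since $\ell_1+\ell_2+\ell_3=0$, we have $A_t\le2B_t$.

We also have $B_t\le1$. Indeed, if $\zeta=ae_1+b(e_2-e_3)\in\Omega_1$, then $a^2+6|b|+3b^2<1$, so $|\ell_2(\zeta)|\le|a|+|b|<1$.

Throughout cycle $t$ we may therefore take $\alpha=\lceil RA_t\rceil-1$ and $\beta=\lceil RB_t\rceil-1$, and (A.1) holds. By (A.4), the cycle costs at most $12R(A_t+2B_t)+36$ nodes.

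Adding a segment to a planar convex set increases its area by the length of the segment times the perpendicular width of the set. Since $\Omega_1(t)+I\subset\Omega_1(t-1)$, it follows that for $t\ge1$,
$$|\Omega_1(t-1)|-|\Omega_1(t)|\ge\frac{12\Delta}R(A_t+2B_t).$$
Summing over $t$, we see that all the cycles together cost at most $R^2|\Omega_1|/\Delta+O(R)$ nodes. By (b), the mean value on $W$ has a regular representation with
$$K\le4R^2+\frac{R^2}\Delta\Big(\frac\pi3-\frac{\sqrt3}2\Big)+O(R)=\frac{\pi R^2}{3\Delta}+O(R)$$
nodes. As $|\mathbb R^2/\Gamma|=(2\pi)^2R^2/\Delta$, their density is at most $(\pi/3+O(1/R))/(2\pi)^2$.

Multiply the weights by $K$. They then have mean $1$, and $\hat w(\gamma)=0$ for $\gamma\in\Gamma^*$ with $0<|\gamma|<1$. Every coset of $\Gamma^*$ has a representative of length less than $1/R$. Regularity on $W$ therefore gives the defining condition of a pattern for the disc $(1-1/R)B$. Dilating the plane by $1-1/R$ and taking $R$ large completes the proof of Lemma 3.1. □
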